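# How Much Learning Rate Does a Bundle Buy?

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic bundle method BORAT models the loss by the maximum of $N$ linear functions and then takes one proximal step. Its authors observed that larger bundles tolerate larger learning rates, but their guarantees do not depend on $N$. We determine the dependence for convex losses under approximate interpolation. First, we analyse the algorithm with a fresh sample for every linear piece. For smooth losses and a fixed number of samples, its worst-case mean loss depends on the learning rate $\eta$ and on $N$ only through $\eta/(N-1)$, up to constants. A larger bundle therefore shifts the range of good learning rates without widening it. Second, we show that the largest learning rate for which BORAT converges on every $\beta$-smooth convex function is $\Theta(N/(\beta\log N))$. Above this threshold it can cycle. The same construction shows that the null steps of the classical proximal bundle method do not accelerate on smooth functions, even when every linear piece is kept.

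## 1 Introduction

Paren et al. (2021) proposed BORAT as an optimiser whose single learning rate needs little tuning. Each update builds a bundle from the lower bound on the loss and $N-1$ linear approximations, or *cuts*. The method then moves to the minimiser of the bundle plus a proximal term, with no descent test. The case $N=2$ is the ALI-G algorithm (Berrada et al., 2020). The main empirical argument for $N>2$ is that training succeeds at larger learning rates.

The existing theory does not explain this observation. Its bounds are the same for every $N$. They concern a variant in which all cuts of an update share one sample. They also assume perfect interpolation, under which every learning rate works on convex problems. To see an effect of $N$, we must allow the lower bound on the loss to be slightly loose, as it is for the cross-entropy loss.

We therefore ask: *by how much does a bundle of size $N$ increase the usable learning rate?* A scalar quadratic suggests a factor $2^N$ (Section 3.3). Accelerated methods suggest $N^2$, and counting gradient evaluations suggests $N$. The answer is $N$ for the mean loss, and $N/\log N$ for convergence to a minimiser.

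**Contributions**

- We prove convergence rates for BORAT with resampling. They improve the leading terms of Paren et al. (2021) by a factor $\sqrt{N-1}$ for Lipschitz losses and, for large $\eta$, by a factor $N-1$ for smooth losses (Theorem 1).
- We show that the smooth rate is tight up to a universal constant for every $N$ and every $\eta\ge1/\beta$ (Theorem 2).
- We prove that the stability threshold of BORAT is $\Theta(N/(\beta\log N))$ (Theorems 3 and 4). This is our main result.
- We prove that the known $O(\eta\beta\log(1/\delta))$ bound on the number of null steps is tight for the full cutting-plane model (Theorem 5).
- We show that the barrier comes from where BORAT places its cuts. A different placement tolerates $\eta\beta$ of order $N^2/\log^2N$ (Proposition 1).

## 2 Preliminaries

**Loss Function.** We minimise $f(w)=\mathbb E_z[\ell_z(w)]$ over $\mathbb R^d$, where each $\ell_z$ is convex and non-negative. We use neither momentum nor a constraint set. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. A non-negative $\beta$-smooth function satisfies $\|\nabla\ell\|^2\le2\beta\ell$.

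**Interpolation.** A point $w_\star$ *$\epsilon$-interpolates* if $\ell_z(w_\star)\le\epsilon$ for all $z$. The *deterministic* case is that of a single sample, $\ell_z=f$.

**Notation.** We write
$$M=N-1,\qquad \kappa=\eta\beta,\qquad \gamma=\eta/M,\qquad S=MT.$$
Thus $M$ is the number of gradients per update, $\gamma$ is the learning rate per gradient, and $S$ is the number of samples used by $T$ updates.

**Normalisation.** Replacing $\ell_z$ by $\eta\ell_z$ and $\eta$ by $1$ leaves all iterates unchanged and turns $\beta$ into $\kappa$. We use this normalisation in Section 3.2 and in Appendices B to D.

## 3 The BORAT Algorithm

### 3.1 Primal Problem

We follow the summary in Section 3.5 of Paren et al. (2021). An update from $w_t$ starts with the model $m_0\equiv0$ and the point $\hat w^1=w_t$. For $n=1,\dots,M$, it draws a fresh independent sample $z^n$ and sets
$$m_n(x)=\max\left\{m_{n-1}(x),\ \ell_{z^n}(\hat w^n)+\langle\nabla\ell_{z^n}(\hat w^n),x-\hat w^n\rangle\right\},$$
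$$\hat w^{n+1}=\operatorname*{argmin}_x\left\{m_n(x)+\tfrac1{2\eta}\|x-w_t\|^2\right\}.$$
The next iterate is $w_{t+1}=\hat w^{M+1}$. We call $w_t$ the *centre* and $\hat w^1,\dots,\hat w^M$ the *query points*, and add a subscript $t$ when needed. Subgradients replace gradients for non-smooth losses.

Let $D_n$ be the minimum value of the problem defining $\hat w^{n+1}$. This is also its optimal dual value, and $0=D_0\le D_1\le\dots\le D_M$.

### 3.2 The Effect of One More Cut

Write $\ell_n=\ell_{z^n}(\hat w^n)$, $g_n=\nabla\ell_{z^n}(\hat w^n)$ and $r_n=\hat w^n-w_t$. The following estimates are standard for bundle methods.

**Lemma 1.** *Let $\eta=1$. For all $x\in\mathbb R^d$ and $\tau\in[0,1]$,*
$$m_n(x)+\tfrac12\|x-w_t\|^2\ge D_n+\tfrac12\|x-\hat w^{n+1}\|^2,\tag{1}$$
$$D_n\ge(1-\tau)D_{n-1}+\tau\left(\ell_n+\tfrac12\|r_n\|^2\right)-\tfrac{\tau^2}{2}\|g_n+r_n\|^2.\tag{2}$$

*Proof.* Inequality (1) is strong convexity. The new cut plus the proximal term equals
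$$\ell_n+\tfrac12\|r_n\|^2+\langle g_n+r_n,x-\hat w^n\rangle+\tfrac12\|x-\hat w^n\|^2.$$
Give this function weight $\tau$, and give weight $1-\tau$ to the right side of (1) for $n-1$. The sum lies below $m_n(x)+\frac12\|x-w_t\|^2$, and its minimum is the right side of (2). ∎

### 3.3 A Misleading Example

Take $f(x)=\beta x^2/2+B$, with $B$ so large that the lower bound is never active. Let $w_0=1$ and $\kappa=2^M$. The first cut overshoots to $\hat w^2=1-\kappa$. The tangents at $1$ and at $\hat w^n$ meet at their midpoint, which becomes $\hat w^{n+1}$. Hence $w_1=1-\kappa/2^{M-1}=-1$, and the method cycles. In this example it takes an exponentially large learning rate to produce the cycle, because each cut halves the overshoot.

In high dimension, reducing the overshoot by a constant factor can cost $\Omega(\kappa)$ cuts. Appendix C achieves this with cuts whose large gradients almost cancel, so that each moves the minimiser only a little, in a new orthogonal direction. The overshoot can be polynomial in $\kappa$, so the delay can be repeated $\Omega(\log\kappa)$ times. This is the source of the logarithm in the threshold.

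## 4 Justification and Analysis

### 4.1 The Mean Loss

We measure performance by the mean loss at the query points,
$$\bar f=\frac1S\sum_{t=0}^{T-1}\sum_{n=1}^M\mathbb E\,f(\hat w_t^n).$$
By convexity, $\bar f$ also bounds the expected loss at the average of these points.

**Theorem 1 (Convex, with Resampling).** *Suppose that $w_\star$ $\epsilon$-interpolates and $\|w_0-w_\star\|\le R$. Let $N\ge2$ and $\eta>0$. If every $\ell_z$ is $\beta$-smooth, then*
$$\bar f\le(2+4\gamma\beta)\left(\epsilon+\frac{R^2}{2\gamma S}\right).$$
*If every $\ell_z$ is $C$-Lipschitz, then*
$$\bar f\le\epsilon+\frac{R^2}{2\gamma S}+C\sqrt{2\gamma\epsilon+\frac{R^2}{S}}.$$

For $\epsilon=0$ and large $\eta$, the leading terms are $2\beta R^2/S$ and $CR/\sqrt S$. The corresponding bounds of Paren et al. (2021) have $T$ in place of $S=(N-1)T$.

**Theorem 2 (Tightness).** *Let $N\ge2$, $T\ge2$, $\eta\beta\ge1$, $\epsilon\ge0$ and $R>0$. There is a $\beta$-smooth problem satisfying the assumptions of Theorem 1 for which*
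$$\bar f\ge\frac1{320}(1+\gamma\beta)\left(\epsilon+\frac{R^2}{\gamma S}\right).$$

Fix $S$ and a target $\delta$ that exceeds a large multiple of $\epsilon+\beta R^2/S$. Among learning rates $\eta\ge1/\beta$, those that guarantee $\bar f\le\delta$ are, up to constants,
$$(N-1)\,\frac{R^2}{\delta S}\ \lesssim\ \eta\ \lesssim\ (N-1)\,\frac{\delta}{\beta\epsilon}.$$
Both ends scale with $N-1$. This agrees qualitatively with the grid searches of Paren et al. (2021), where larger bundles do better at large $\eta$ and slightly worse at the smallest $\eta$.

### 4.2 The Stability Threshold

We now turn to exact convergence in the deterministic case. Let $\kappa_N$ be the supremum of the values of $\eta\beta$ for which BORAT with bundle size $N$ converges to a minimiser in every dimension, from every starting point, and on every non-negative convex $\beta$-smooth function that has a minimiser. For $N=2$ we have $\kappa_2=2$, as for gradient descent.

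**Theorem 3 (Stability).** *Let $f$ be non-negative, convex and $\beta$-smooth, with a minimiser. If*
$$q:=\kappa^2\left(\frac{\kappa}{1+\kappa}\right)^{M-1}<1,$$
*then $w_t$ converges to a minimiser of $f$.*

**Theorem 4 (Cycles).** *Suppose that*
$$5\le M\le\frac{\kappa}{200}\left\lfloor\log_{64}\frac{\kappa}{600}\right\rfloor.$$
*For every $\epsilon>0$ there is a non-negative, strongly convex, $\beta$-smooth function $f$ in dimension at most $2M$, with $\min f\le\epsilon$, on which BORAT has an orbit of period two. No query point of this orbit minimises $f$.*

**Corollary 1 (Threshold).** *For all sufficiently large $N$,*
$$\frac{M}{2\ln M}\le\kappa_N\le\frac{832\,M}{\ln M}.$$

*Proof.* The quantity $q$ increases with $\kappa$, and $\ln q\le2\ln\kappa-(M-1)/(1+\kappa)$. At $\kappa=M/(2\ln M)$, this bound equals $-2\ln(2\ln M)+o(1)$, which is negative. At $\kappa=832M/\ln M$, the upper limit in Theorem 4 is $\left(\frac{832}{200\ln64}-o(1)\right)M$. This exceeds $M$ for large $M$, since $200\ln64<832$. ∎

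The stable learning rate per gradient is therefore $\Theta(1/(\beta\log N))$. By this measure, a very large bundle is less stable than ALI-G.

### 4.3 Null Steps

Fix a centre $w$ and let $F(x)=f(x)+\frac1{2\eta}\|x-w\|^2$, with minimum $F_\star$. The deterministic inner loop of BORAT, without the lower bound, is the sequence of null steps of the classical proximal bundle method. Its initial gap is $\Delta=F(w)-D_1$.

It is known that $O(\kappa\log(1/\delta))$ null steps reduce $F_\star-D_n$ to $\delta\Delta$ when $\kappa\ge1$; see (4) below. An optimal first-order method minimises $F$ in $O(\sqrt\kappa\log(1/\delta))$ steps. Keeping every cut does not close this gap.

**Theorem 5 (No Acceleration).** *For every $\kappa\ge200$ and every integer $J\ge1$, there are a convex $\beta$-smooth function $f$ and a centre $w$ with $\Delta>0$ such that, for all $1\le n\le J\kappa/200$,*
$$F(\hat w^n)-F_\star\ge64^{-J}\Delta\qquad\text{and}\qquad F_\star-D_n\ge64^{-J}\Delta.$$

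### 4.4 Selecting the Query Points

BORAT queries the current minimiser of the bundle, a rule its authors describe as a heuristic. If $\beta$ is known, the same model can be filled using Nesterov's rule instead.

Let $u_n$ be the proximal minimiser after $n$ cuts, let $F$ be as above with $w=w_t$, and put $\tau=(1+\kappa)^{-1/2}$. Starting from $\hat w^1=w_t$, set
$$b_n=\hat w^n-\eta\tau^2\nabla F(\hat w^n),\qquad \hat w^{n+1}=\frac{b_n+\tau u_n}{1+\tau},\qquad w_{t+1}=u_M.$$

**Proposition 1 (Accelerated Placement).** *For this variant, Theorem 3 holds with $q=\kappa^2(1-\tau)^{M-1}$. In particular, for large $M$ it converges whenever $\kappa\le M^2/(16\ln^2M)$.*

## 5 Related Work

**Robustness to the Learning Rate.** Asi and Duchi (2019) showed that better models make stochastic proximal methods more stable, and considered bundles built from one sample. Berrada et al. (2020) and Loizou et al. (2021) analysed the case $N=2$ under imperfect interpolation. Orabona and D'Orazio (2025) exhibited cycles of Polyak-type steps when the lower bound is loose. Schaipp et al. (2026) quantified step-size stability for models that lie below the loss of the current sample. A resampled bundle is not such a model.

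**Stochastic Bundle Methods.** Liang, Guigues and Monteiro (2024) average stochastic cuts over a cycle with a fixed centre. The idea that a long cycle permits a large proximal step appears there. Liang, Monteiro and Zhang (2025) take maxima of averaged cuts. BORAT takes the maximum of raw cuts, and we know of no earlier guarantee for its resampled form.

**Complexity of Null Steps.** Linear convergence of the inner loop on smooth functions goes back to Smola et al. (2007) and Teo et al. (2010). Liang and Monteiro (2024) and Liao and Zheng (2026) give refined versions, and Theorem 3 is a short consequence of this known contraction. Lin and Zhang (2026) show that more cuts help on piecewise smooth functions. These are all upper bounds. Zhang et al. (2010) proved lower bounds for cutting-plane methods on non-smooth objectives. We are not aware of an earlier matching lower bound for the full model on smooth functions.

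**Cycles and Acceleration.** We realise our trajectories through the interpolation theorem of Taylor et al. (2017). Goujaud et al. (2023) used that theorem to construct cycles of first-order methods with fixed coefficients. The coefficients of BORAT come from a quadratic program, so we must also control which cuts are active. Our delaying cuts couple consecutive directions, as in Nesterov's (2004) worst-case function. The proof of Proposition 1 is his estimate-sequence argument, in the quadratic-averaging form of Drusvyatskiy et al. (2018).

## 6 Discussion

In the convex worst case, a bundle of size $N$ rescales the learning rate by $N-1$, and exact convergence loses a further factor $\log N$. Any widening of the useful range seen in practice must come from structure that these worst-case problems lack.

Our results have limits. The constants in Corollary 1 are far apart, so it does not locate the thresholds for the sizes $N=3,5$ used in practice. Theorem 2 concerns the mean loss at the query points, and other outputs may do better. We have not treated momentum or non-convex losses. It would be useful to obtain the range in Proposition 1 without knowing $\beta$.

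## Appendix A. Stochastic Results

### A.1 Proof of Theorem 1

Normalise so that $\eta=1$. For $\tau\in(0,1)$, convexity of the squared norm gives
$$\|g_n+r_n\|^2\le\frac{\|g_n\|^2}{1-\tau}+\frac{\|r_n\|^2}{\tau}.$$
Insert this in (2). The terms in $r_n$ cancel. With $\theta=\tau/(1-\tau)$, we obtain
$$\ell_n\le D_n+\frac{D_n-D_{n-1}}{\theta}+\frac\theta2\|g_n\|^2.$$
Since $D_0=0$ and $D_n\le D_M$, summing over $n$ gives
$$\sum_{n=1}^M\ell_n\le\left(M+\frac1\theta\right)D_M+\frac\theta2\sum_{n=1}^M\|g_n\|^2\qquad\text{for all }\theta>0.\tag{3}$$

Every piece of the bundle is at most $\epsilon$ at $w_\star$. Hence (1) gives
$$\|w_{t+1}-w_\star\|^2\le\|w_t-w_\star\|^2-2(D_M-\epsilon).$$
The average of $D_M$ over the $T$ updates is therefore at most $\bar D=\epsilon+R^2/(2T)$.

In the smooth case, take $\theta=1/(2\kappa)$ and use $\|g_n\|^2\le2\kappa\ell_n$. Then (3) gives $\sum_n\ell_n\le(2M+4\kappa)D_M$. The mean of all $S$ sampled losses is thus at most $(2+4\kappa/M)\bar D$.

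In the Lipschitz case, this mean is at most $\bar D+\bar D/(M\theta)+\theta C^2/2$. The infimum over $\theta$ is $\bar D+C\sqrt{2\bar D/M}$.

Each sample is independent of its query point, so $\mathbb E\,\ell_n=\mathbb Ef(\hat w^n)$. To undo the normalisation, replace $(\bar f,\epsilon,C)$ by $(\eta\bar f,\eta\epsilon,\eta C)$ and use $\eta T=\gamma S$. ∎

### A.2 Proof of Theorem 2

The product in the statement is the sum of $\epsilon$, $\gamma\beta\epsilon$, $R^2/(\gamma S)$ and $\beta R^2/S$. For each term we give a problem on which $\bar f$ is at least $1/80$ of that term. The largest term then gives the claim.

*The term $\epsilon$.* Take the constant loss $\epsilon$.

*The term $\gamma\beta\epsilon$.* Let $\rho=\sqrt{2\eta\epsilon}$ and $w_0=w_\star=0\in\mathbb R$. Take the losses $\beta x^2/2$ and $(x-\rho)^2/(2\eta)$ with equal probability. Both are $\beta$-smooth, and $f(x)\ge\beta x^2/4$.

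If the first sample of an update is the second loss, then $\hat w^2=(\hat w^1+\rho)/2$. By Cauchy–Schwarz, $(\hat w^1)^2+(\hat w^2)^2\ge\rho^2/5$ in that event. Hence
$$\mathbb E[f(\hat w^1)+f(\hat w^2)]\ge\eta\beta\epsilon/20.$$
Sum over the first $T-1$ updates. Each point involved is a query point and is counted at most twice, even when $M=1$. Thus $S\bar f\ge(T-1)\eta\beta\epsilon/40\ge S\gamma\beta\epsilon/80$.

*The term $R^2/(\gamma S)$.* Let $G=R/(2\eta T)$, so that $G/\beta\le R/4$. Take $w_0=R$, $w_\star=0$, and the Huber loss
$$f(x)=\begin{cases}\beta x^2/2,&|x|\le G/\beta,\\ G|x|-G^2/(2\beta),&\text{otherwise}.\end{cases}$$
All cuts taken at points $x\ge R/2$ coincide, so each update moves at most $\eta G$. By induction, all query points are at least $R/2$. There $f\ge3GR/8=3R^2/(16\gamma S)$.

*The term $\beta R^2/S$.* We use the standard argument of unseen coordinates. Let $d=2S$ and $w_0=0$. Take $\ell_z(x)=\frac\beta2(x_z-R/\sqrt d)^2$ with $z$ uniform on $\{1,\dots,d\}$. Coordinates that have not been sampled remain zero. At least half are unsampled, so $f\ge\beta R^2/(8S)$ at every query point. ∎

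## Appendix B. Stability Results

### B.1 Proof of Theorem 3

Let $w=w_t$, $g=\nabla f(w)$ and $f_\star=\min f$. The function $F=f+\frac12\|\cdot-w\|^2$ is $(1+\kappa)$-smooth, so
$$F_\star\le F(x)-\frac{\|\nabla F(x)\|^2}{2(1+\kappa)}\qquad\text{for all }x.$$
In (2) we have $\ell_n+\frac12\|r_n\|^2=F(\hat w^n)$ and $g_n+r_n=\nabla F(\hat w^n)$. Taking $\tau=1/(1+\kappa)$ gives $D_n\ge(1-\tau)D_{n-1}+\tau F_\star$. Also $D_1\ge f(w)-\frac12\|g\|^2$. Therefore
$$F_\star-D_n\le\left(\frac{\kappa}{1+\kappa}\right)^{n-1}(F_\star-D_1),\qquad F_\star-D_1\le\frac{\kappa\|g\|^2}{2(1+\kappa)}.\tag{4}$$

Let $p$ minimise $F$, and put $v=\nabla f(p)=w-p$. Then $\|g\|\le(1+\kappa)\|v\|$ and $f(p)-f_\star\ge\|v\|^2/(2\kappa)$. Hence
$$F_\star-f_\star\ge\frac{1+\kappa}{2\kappa}\|v\|^2\ge\frac{\|g\|^2}{2\kappa(1+\kappa)}.$$
Subtracting (4) with $n=M$ gives
$$D_M-f_\star\ge\frac{(1-q)\|g\|^2}{2\kappa(1+\kappa)}.$$
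Every minimiser $w_\star$ has $m_M(w_\star)\le f_\star$, so (1) yields
$$\|w_{t+1}-w_\star\|^2\le\|w_t-w_\star\|^2-\frac{1-q}{\kappa(1+\kappa)}\|\nabla f(w_t)\|^2.$$
The iterates are bounded and $\nabla f(w_t)\to0$. Any cluster point is therefore a minimiser. The distance to that point is non-increasing, so the whole sequence converges to it. ∎

### B.2 Proof of Proposition 1

Write $x=\hat w^{n+1}$ and $G=\nabla F(x)$. Inequality (1) holds with $u_n$ as the minimiser. Combine it with the new cut as in Lemma 1, minimise, and drop the non-negative term $\frac{\tau(1-\tau)}2\|u_n-x\|^2$. This gives
$$D_{n+1}\ge(1-\tau)D_n+\tau F(x)+\tau(1-\tau)\langle G,u_n-x\rangle-\tfrac{\tau^2}2\|G\|^2.$$
Smoothness gives $F(b_{n+1})\le F(x)-\frac{\tau^2}2\|G\|^2$. Since $\tau(u_n-x)=x-b_n$, convexity yields
$$F(b_{n+1})-D_{n+1}\le(1-\tau)\left(F(x)+\langle G,b_n-x\rangle-D_n\right)\le(1-\tau)\left(F(b_n)-D_n\right).$$
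Initially $F(b_1)-D_1\le\kappa\|g\|^2/(2(1+\kappa))$. Hence
$$F_\star-D_M\le(1-\tau)^{M-1}\frac{\kappa\|g\|^2}{2(1+\kappa)},$$
and the rest of Appendix B.1 applies unchanged.

Finally, $q$ increases with $\kappa$. At $\kappa=M^2/(16\ln^2M)$ we have
$$\ln q\le2\ln\kappa-(M-1)\tau=-4\ln(4\ln M)+o(1)<0.\qquad∎$$

## Appendix C. A Slow Chain of Cuts

We first prescribe the answers of the oracle and then find a function that produces them. A *record* is a pair $(x_i,h_i)$ of a point and an affine function. Its *value* is $h_i(x_i)$ and its *gradient* is $g_i=\nabla h_i$. A function *realises* the record if $h_i$ is its tangent at $x_i$. The *slack* from record $i$ to record $k$ is
$$\sigma(i,k)=h_k(x_k)-h_i(x_k).$$

We use the following result of Taylor et al. (2017, Theorem 4). For $0\le\mu<\kappa$, a finite family of records is realised by a $\mu$-strongly convex, $\kappa$-smooth function if and only if, for all $i,k$,
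$$\sigma(i,k)\ge\frac{\frac1\kappa\|g_i-g_k\|^2+\mu\|x_i-x_k\|^2-\frac{2\mu}\kappa\langle g_i-g_k,x_i-x_k\rangle}{2(1-\mu/\kappa)}.$$
By continuity at $\mu=0$, such a function exists for some $\mu>0$ whenever
$$\sigma(i,k)>\frac{\|g_i-g_k\|^2}{2\kappa}\qquad\text{for all }i\ne k.\tag{5}$$

We also use two elementary facts.

- A point $p$ minimises $\max_ih_i+\frac12\|\cdot-w\|^2$ if $w-p$ is a convex combination of the gradients of cuts that attain the maximum at $p$.
- Adding $\langle w,\cdot\rangle$ to every cut and moving the centre from $0$ to $w$ changes the proximal objective only by a constant. We call this *tilting by $w$*.

### C.1 Construction

Fix integers $J\ge1$ and $1\le s_1,\dots,s_J\le s$. Take orthonormal vectors $e_0,\dots,e_J$. Take subspaces $H_j$ of dimension $s_j-1$, for $1\le j\le J$, orthogonal to each other and to these vectors. The total dimension is $1+\sum_js_j$. Define
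$$L_j=8^j,\qquad y_j=2L_je_j,\qquad c_j=-L_je_j,\qquad A_j(x)=L_j\langle e_j,x\rangle-L_j^2.$$
The record $(y_j,A_j)$ is the *anchor* of phase $j$. Phase $0$ consists of its anchor alone.

For $j\ge1$, write $L=L_j$ and $v=y_{j-1}-c_j$, so that $\|v\|^2=17L^2/16$. Choose orthogonal vectors $d_1,\dots,d_{s_j}$ in $\mathbb Rv\oplus H_j$ that have equal length and sum to $v$. To do so, rotate an orthonormal basis until its sum is parallel to $v$, and rescale. Then
$$\|d_k\|^2=\langle d_k,v\rangle=\|v\|^2/s_j,\qquad d_k-v/s_j\in H_j.$$
Put $d_0=0$ and $p_k=c_j+d_1+\dots+d_{k-1}$. Thus $p_1=c_j$ and $p_{s_j+1}=y_{j-1}$. For $1\le k\le s_j$, define
$$\psi_k(x)=4L^2\left(1+\frac{s_j}{\|v\|^2}\left\langle\tfrac12d_{k-1}-d_k,\ x-p_k\right\rangle\right).$$
Phase $j$ consists of its anchor followed by the records $(p_k,A_j+\psi_k)$ for $k=1,\dots,s_j$. The *chain* lists the phases in the order $J,J-1,\dots,0$.

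Orthogonality of the $d_k$ gives
$$\psi_k(p_l)=\begin{cases}2L^2,&l<k,\\4L^2,&l=k,\\0,&l>k.\end{cases}\tag{6}$$

### C.2 Slack

**Lemma 2.** *Consider a record $(x_0,h)$ of phase $j$.*

1. *The point $x_0$ has a coordinate in $[-L_j,2L_j]$ along $e_j$, a coordinate in $[0,2L_{j-1}]$ along $e_{j-1}$, a component in $H_j$, and no other component.*
2. *Its value lies in $[L_j^2,3L_j^2]$, and $\|\nabla h\|\le6L_j\sqrt s$.*
3. *For $x\perp H_j$, put $\xi=\langle e_j,x\rangle/L_j$ and $\zeta=\langle e_{j-1},x\rangle/L_{j-1}$. If $\xi=0$ and $\zeta\ge-1$, then $h(x)\le-L_j^2/2$. If $0\le\xi\le2$ and $\zeta=0$, then $h(x)\le2L_j^2$.*

*For $j=0$, references to $e_{j-1}$, $H_j$ and $\zeta$ are omitted.*

*Proof.* All claims are immediate for anchors. Modulo $H_j$, the point $p_k$ lies on the segment from $c_j$ to $y_{j-1}$. This proves item 1, and shows that
$$-2L^2\le A_j(p_k)\le-L^2.\tag{7}$$
Together with (6), it gives the range of values. Also
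$$\|\nabla\psi_k\|\le2\sqrt5\,L^2\sqrt{s_j}/\|v\|\le5L\sqrt s,$$
which proves item 2.

For $x\perp H_j$, let $\vartheta=\langle v,x-c_j\rangle/\|v\|^2$. Then $\langle d_k,x-c_j\rangle=\vartheta\|v\|^2/s_j$ for every $k\ge1$. Hence $\psi_1(x)=4L^2(1-\vartheta)$, and $\psi_k(x)=2L^2(1-\vartheta)$ for $k\ge2$. A direct computation gives $1-\vartheta=(2-\zeta-32\xi)/34$. Therefore
$$h(x)=L^2\left(\xi-1+\chi\,\frac{2-\zeta-32\xi}{34}\right),\qquad\chi\in\{2,4\}.\tag{8}$$
In the first case of item 3, this is at most $L^2(-1+12/34)$. In the second, it is at most $L^2(1+8/34)$. ∎

**Lemma 3.** *The slack from a record of phase $i$ to a different record of phase $j$ is at least $\frac12\max\{L_i,L_j\}^2$.*

*Proof.* If $i>j$, a point of phase $j$ satisfies the first case of Lemma 2(3) for phase $i$. The cut is at most $-L_i^2/2$ there, and the value is positive.

If $i<j$, the point satisfies the second case. The slack is at least $L_j^2-2L_i^2\ge L_j^2/2$.

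If $i=j$, then (6) gives slack at least $2L^2$ at every $p_k$. At $y_j$ we have $\xi=2$ and $\zeta=0$. By (8), the slack there is $62\chi L^2/34\ge2L^2$. ∎

### C.3 Trajectory

**Lemma 4.** *Take the centre to be $0$ and the bundle to be a non-empty initial segment of the chain. The proximal minimiser is the point of the next record, or $c_0$ if the segment is the whole chain. The bundle is at least $-2L_J^2$ at this minimiser.*

*Proof.* Suppose the segment ends in phase $j$, with the cuts $A_j,A_j+\psi_1,\dots,A_j+\psi_k$ for some $k\ge0$. Let $p=p_{k+1}$, with $p=c_0$ when $j=0$.

By (6) and (7), these cuts agree at $p$ and are at least $-2L_j^2$ there. By Lemma 2(3), every cut of an earlier phase $i>j$ is at most $-L_i^2/2\le-32L_j^2$ at $p$. The cuts of phase $j$ therefore attain the maximum.

If $k=0$, then $\nabla A_j=-p$ and we are done. Otherwise, set
$$\lambda_l=\frac{\|v\|^2}{4L^2s_j}\left(2-2^{\,l-k}\right),\qquad1\le l\le k+1.$$
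These numbers are non-negative, $\lambda_{k+1}=0$, and their sum is at most $\|v\|^2/(2L^2)<1$. They satisfy
$$\lambda_l-\tfrac12\lambda_{l+1}=\frac{\|v\|^2}{4L^2s_j}.$$
It follows that $\sum_{l\le k}\lambda_l\nabla\psi_l=-(d_1+\dots+d_k)$. Give weight $\lambda_l$ to $A_j+\psi_l$ and the remaining weight to $A_j$. The combined gradient is $-c_j-(d_1+\dots+d_k)=-p$, so $p$ is the minimiser. ∎

### C.4 Proof of Theorem 5

Take $s_j=s=\lfloor\kappa/200\rfloor$ for all $j$. For records of phases $i$ and $j$, Lemma 2 bounds the right side of (5) by $72s\max\{L_i,L_j\}^2/\kappa$. By Lemma 3, this is smaller than the slack. Hence some convex $\kappa$-smooth function $\varphi$ realises the chain.

Let $w=y_J$ and $f=\varphi+\langle w,\cdot\rangle$. The first query point is $y_J$. By Lemma 4 and tilting, the later query points follow the chain. Up to a common additive constant, which we drop, $F=\varphi+\frac12\|\cdot\|^2$. The initial gap is
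$$\Delta=\tfrac12\|\nabla f(w)\|^2=\tfrac92\,64^J.$$

Phases $J,\dots,1$ contain $J(s+1)>J\kappa/200$ records. For $n\le J(s+1)$, we therefore have
$$F(\hat w^n)\ge L_1^2=64,\qquad D_n\le D_{J(s+1)}=A_1(y_0)+\tfrac12\|y_0\|^2=-62.$$
On the other hand,
$$-\tfrac32=A_0(c_0)+\tfrac12\|c_0\|^2\le F_\star\le F(y_0)=3.$$
Both gaps thus exceed $60$, while $64^{-J}\Delta=9/2$. ∎

## Appendix D. Proof of Theorem 4

We join two chains so that the output of each is the centre for the other.

### D.1 Parameters

Put
$$s=\lfloor\kappa/200\rfloor,\qquad J=\min\left\{\left\lfloor\log_{64}\frac\kappa{600}\right\rfloor,\ \left\lfloor\frac{M-3}2\right\rfloor\right\}.$$
The hypothesis gives $J\ge1$ and $s\ge2$.

We claim that $2J\le M-3\le J(s+1)$. The first inequality holds by definition. The second follows from the hypothesis if the first term attains the minimum, and from $M-3\le2J+1$ otherwise.

We can therefore choose $1\le s_j\le s$ with $J+3+\sum_js_j=M$. The corresponding chain has $M-2$ records. Set
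$$K=100L_J^2,\qquad\nu=\frac{K+2}{K-1}.$$
Then $6400\le K\le\kappa/6$ and $1<\nu<1.001$.

### D.2 Records

Place two copies of the chain, indexed by $a\in\{0,1\}$, in orthogonal subspaces. The total dimension is at most $2M$. Write $a'=1-a$ and define the unit vector
$$w^a=c_0^{a'}=-e_0^{a'}.$$
Add $\langle w^a,\cdot\rangle$ to every cut of copy $a$. Since $w^a$ is orthogonal to that copy, its values and internal slacks are unchanged. Its gradients in phase $j$ now have norm at most $7L_j\sqrt s$.

In front of copy $a$, place two *entry records*, $(w^a,W^a)$ and $(x^a,E^a)$, where $x^a=(1-K)w^a$ and
$$W^a(x)=K\left(\langle w^a,x\rangle-\tfrac12\right),\qquad E^a(x)=-\tfrac K2-2\langle w^a,x\rangle-\nu\langle y_J^a,\ x-y_J^a\rangle.$$
Their values are $K/2$ and $\frac32K-2+4\nu L_J^2\ge\frac32K$. Their gradients have norm at most $K$. Each copy now has $M$ records, and every value is positive.

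### D.3 Realisation

We bound the slack for all pairs of records. Below, "point" means the point of a record in either copy.

*From $W^a$.* Every point other than $w^a$ has $\langle w^a,x\rangle\le0$, by Lemma 2(1). At these points,
$$W^a(x)\le-K/2.\tag{9}$$

*From $E^a$.* Every point other than $x^a$ has $\langle w^a,x\rangle\ge-2$ and $\langle y_J^a,x\rangle\ge-2L_J^2$. At these points,
$$E^a(x)\le-K/2+4+6\nu L_J^2\le-2K/5.\tag{10}$$

*From a chain record of copy $a$ to an entry record.* The points $w^a$ and $x^a$ are orthogonal to copy $a$. By Lemma 2(3), the untilted cut is negative at both, and the tilt adds at most $1$.

The other two entry points are $w^{a'}=-e_0^a$ and $x^{a'}=(K-1)e_0^a$, where the tilt vanishes. Cuts of phases $j\ge1$ are negative there, by Lemma 2(3). The cut $A_0$ equals $-2$ and $K-2$, respectively. In every case the slack is at least $2K/5$.

*Between chain records.* Within one copy, Lemma 3 applies. At a chain point of copy $a'$, a cut of phase $i$ of copy $a$ is at most $-L_i^2/2$. Indeed, the point is orthogonal to copy $a$, and the tilt is non-positive there. The value of a record of phase $j$ is at least $L_j^2$. The bound of Lemma 3 therefore also holds across copies.

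We can now check (5). For two chain records of phases $i$ and $j$, its right side is at most
$$\frac{98s}{\kappa}\max\{L_i,L_j\}^2\le0.49\max\{L_i,L_j\}^2,$$
which is below the slack. For a pair that includes an entry record, the slack is at least $2K/5$. The right side of (5) is then at most
$$\max\left\{\frac{2K^2}\kappa,\ \frac{98sL_J^2}\kappa\right\}\le\frac K3.$$
Hence a strongly convex, $\kappa$-smooth function $\varphi$ realises all $2M$ records.

### D.4 The Orbit

Run one update on $\varphi$ from $w^a$, at first without the lower bound.

The first cut is $W^a$, so $\hat w^2=w^a-Kw^a=x^a$.

The second cut is $E^a$. Both cuts equal $-K/2$ at $y_J^a$. With $\alpha=3/(K+2)$,
$$\alpha\nabla W^a+(1-\alpha)\nabla E^a=\left(\alpha K-2(1-\alpha)\right)w^a-(1-\alpha)\nu\,y_J^a=w^a-y_J^a.$$
Therefore $\hat w^3=y_J^a$, the first point of the chain.

From here on, Lemma 4 and tilting give the minimisers for the chain cuts alone. At these minimisers, the chain bundle is at least $-2L_J^2=-K/50$. By (9) and (10), the entry cuts are at most $-2K/5$ there, so they do not change the minimisers.

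The update thus visits the $M$ records of copy $a$ in order and returns $c_0^a=w^{a'}$. The iterates alternate between $w^0$ and $w^1$.

The bundle is at least $-K^2$ at every minimiser computed above. Let $f=\varphi+B$ with $B\ge\max\{K^2,-\min\varphi\}$. Then $f\ge0$, and including the lower bound $0$ in the bundle changes none of the minimisers. Every record has a non-zero gradient, so no query point minimises $f$.

Finally, replace $f$ by $\rho^2f(\cdot/\rho)$ with $\rho>0$. This preserves the smoothness constant and scales the orbit by $\rho$. For small $\rho$ it gives $\min f\le\epsilon$. ∎
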